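\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}
\newenvironment{proof}{\par\noindent{\sc proof.}\ }{\hfill$\square$\par\bigskip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Dimension-free perturbation bounds for Hermitian tridiagonal matrices under complex diagonal scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a nonsingular Hermitian tridiagonal matrix, and let $D$ be a nonsingular diagonal matrix whose entries have arguments in $[-\omega,\omega]$, where $\omega<\pi/2$. We prove that $\||D|^{-1/2}f(DA)|D|^{1/2}\|_2\le C\sup|f|$ for every bounded analytic function $f$ on the double sector of half-angle $\mu>\omega$ about the real axis. The constant depends only on $\omega$ and $\mu$, and not on the order, the entries or the eigenvalue gaps of $A$. The proof rests on a decay estimate for resolvent components in which distance is measured by a local count of small eigenvalues. We obtain a gap-free spectral norm perturbation bound for the positive spectral projector, and Kato's square root estimate for scaled products of bidiagonal matrices. The Coifman--McIntosh--Meyer theorem is the limit of the case where $A$ is a central difference matrix. For wider bands we show that any such constant must grow exponentially with the bandwidth; whether it is finite is left open.
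\end{abstract}

\section{Introduction}
Perturbation bounds that hold for all Hermitian matrices can be pessimistic for structured ones. Nakatsukasa \cite{Nak} showed this for eigenvalues of matrices with block and tridiagonal structure, by first bounding eigenvector components and then converting these bounds into perturbation bounds. In the tridiagonal case his components decay because the eigenvalue lies outside many Gerschgorin disks.

This paper asks what tridiagonal structure gives by itself, with no hypothesis on the entries. We consider the multiplicative perturbation
\begin{equation}\label{setting}
A\ \longrightarrow\ DA,\qquad D\ \mbox{diagonal and nonsingular},\qquad |\arg D_{kk}|\le\omega<\pi/2,
\end{equation}
of a nonsingular Hermitian matrix $A$. For every $\mu\in(\omega,\pi/2]$, the eigenvalues of $DA$ lie in the double sector
\[
\Sigma_\mu=\{z\ne0:\ |\arg z|<\mu\ \mbox{ or }\ |\arg(-z)|<\mu\}.
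\]
Thus the positive and negative eigenvalues never meet, however close to zero they are. But $DA$ need not be normal, and the question is whether the two invariant subspaces also stay apart. Equivalently, is $\sign(DA)$ bounded, where $\sign(z)=\pm1$ for $\pm\mathrm{Re}\,z>0$?

The $\sin\Theta$ theorem \cite{DK} does not settle this, since it involves the absolute gap. Relative perturbation theory \cite{EI} removes that dependence. For instance, Li \cite{Li} bounds the change in a unitary polar factor by the distance of the scaling matrices from $I$. His bound is in the Frobenius norm, so it grows with the order. In the spectral norm, $\sign(DA)$ has no bound valid for all Hermitian $A$. Counterexamples of this kind are due to McIntosh and Yagi \cite{MY}; see also the appendix.

Positive results come from harmonic analysis. For the operator $A=-i\,d/dx$, $\sign(DA)$ is the Cauchy integral on a Lipschitz curve, and its boundedness is the theorem of Coifman, McIntosh and Meyer \cite{CMM} (see \cite{CJS} for short proofs). That theorem has been extended to first order elliptic systems and Dirac operators \cite{AMN,AKM}, to equations with Muckenhoupt weights \cite{CR}, and to operators with heat kernel bounds \cite{DO}. These results need geometric hypotheses, such as a doubling measure together with a Poincar\'e inequality or kernel estimates. An arbitrary tridiagonal matrix comes with no such geometry. Its entries may be graded in any way, and its small eigenvalues may cluster as in shifted Wilkinson matrices.

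Our contribution is to show that no hypothesis of this kind is needed. Theorem~\ref{main} states that for every nonsingular Hermitian tridiagonal $A$, every $D$ as in \eqref{setting} and every bounded analytic $f$ on $\Sigma_\mu$,
\begin{equation}\label{mainineq}
\bigl\||D|^{-1/2}f(DA)|D|^{1/2}\bigr\|\le C(\omega,\mu)\sup_{\Sigma_\mu}|f|.
\end{equation}
As in \cite{Nak}, we first bound components. The new estimate, Lemma~\ref{decay}, says that resolvent columns decay across any stretch of indices that carries many small eigenvalues. We combine it with three known devices: polynomial extrapolation in a parameter from Culiuc and Treil \cite{CT}, the splitting into good and bad parts of Nazarov, Treil and Volberg \cite{NTV}, and a coloring lemma of Asinowski et al.\ \cite{Asi}.

Section~\ref{prelim} reduces \eqref{mainineq} to a sum over dyadic scales. Section~\ref{block} bounds an analogous sum for block diagonal matrices. Section~\ref{tri} proves the main theorem and applies it to invariant subspaces, square roots and Cauchy integrals. The appendix concerns wider bands.

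Notations: $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. Matrices are $n$-by-$n$, and $X\le Y$ means that $Y-X$ is positive semidefinite. For integers $x\le y$ we write $(x,y]=\{x+1,\dots,y\}$. We put $\|v\|_{>x}^2=\sum_{k>x}|v_k|^2$, and define $\|v\|_{\le x}$ and $\|v\|_{(x,y]}$ likewise. For a sequence of vectors $g=(g_j)$ we put $\|g\|^2=\sum_j\|g_j\|^2$. A constant $C(\cdot)$ depends only on its arguments and may change from line to line.

\section{Preliminaries}\label{prelim}
We have $|D|^{-1/2}(DA)|D|^{1/2}=(D|D|^{-1})\,|D|^{1/2}A|D|^{1/2}$, and the last three factors form a Hermitian tridiagonal matrix. A diagonal unitary similarity makes this matrix real and leaves diagonal matrices unchanged. It therefore suffices to study
\begin{equation}\label{normal}
H=B^{-1}A,\qquad A\ \mbox{real symmetric tridiagonal},\qquad B=\diag(B_k),\quad |B_k|=1,\quad |\arg B_k|\le\omega .
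\end{equation}
Throughout, $\kappa=\cos\omega$, so that $\mathrm{Re}\,B_k\ge\kappa$.

Let $\omega<\mu'<\pi/2$, and let $z\ne0$ lie outside $\Sigma_{\mu'}$. The imaginary part of $zB-A$ is then definite, with eigenvalues at least $|z|\sin(\mu'-\omega)$ in modulus. Hence
\begin{equation}\label{resolvent}
\|(zI-H)^{-1}\|\le\frac{1}{|z|\sin(\mu'-\omega)}.
\end{equation}
In particular the nonzero eigenvalues of $H$ lie in $\Sigma_{\mu'}$.

Put $\psi(z)=z/(1+z^2)$. The estimate that we shall prove is
\begin{equation}\label{synth}
\Bigl\|\sum_{j=0}^J\psi(2^jH)g_j\Bigr\|\le K\|g\|\qquad\mbox{for all } J \mbox{ and all } g=(g_0,\dots,g_J).
\end{equation}
That it suffices is McIntosh's theorem \cite{Mc}. We include the short proof for matrices.

\begin{lem}\label{reduce}
Suppose that \eqref{synth} holds with one constant $K$ for all $H$ of the form \eqref{normal}. Then every such $H$ satisfies
\begin{equation}\label{square}
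\int_0^\infty\|\psi(tH)u\|^2\,\frac{dt}t\le K^2\|u\|^2 ,
\end{equation}
and so does $H^*$. If $A$ is nonsingular and $f$ is bounded and analytic on $\Sigma_\mu$, where $\omega<\mu\le\pi/2$, then $\|f(H)\|\le C(\omega,\mu)K^2\sup_{\Sigma_\mu}|f|$.
\end{lem}
\begin{proof}
The adjoint of \eqref{synth} is $\sum_{j=0}^J\|\psi(2^jH^*)u\|^2\le K^2\|u\|^2$. Since $A$ may be rescaled, we get $\sum_{j\in\mathbb Z}\|\psi(2^j\tau H^*)u\|^2\le K^2\|u\|^2$ for all $\tau>0$. Integrating against $d\tau/\tau$ over $[1,2]$ gives \eqref{square} for $H^*$. The matrix $BA$ also has the form \eqref{normal}, and $(BA)^*=BHB^{-1}$ is unitarily similar to $H$. This gives \eqref{square} for $H$.

Let $\mu'=(\omega+\mu)/2$ and $f_t(z)=f(z)\psi(tz)^2$. On the boundary of $\Sigma_{\mu'}$ we have $|\psi(z)|\le|z|/((1+|z|^2)\cos\mu')$. Cauchy's formula on this boundary and \eqref{resolvent} give $\|f_t(H)\|\le C(\omega,\mu)\sup|f|$ for all $t>0$. The identity $\int_0^\infty\psi(tz)^4\,dt/t=1/12$ holds for real $z\neq0$, and hence on $\Sigma_{\pi/2}$. Therefore
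\[
v^*f(H)u=12\int_0^\infty\bigl(\psi(tH^*)v\bigr)^*f_t(H)\,\psi(tH)u\,\frac{dt}t ,
\]
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Block diagonal case}\label{block}
Here we bound a sum of the type \eqref{square} in which the matrix at each scale is block diagonal, and each block has few small eigenvalues. The blocks may be of any order. For positive definite $B$ the sum telescopes. We reach complex $B$ by extrapolating from real values of a parameter, adapting an idea used in \cite{CT} and credited there to Nazarov.

\begin{lem}\label{extrap}
Let $X,Y,S$ be Hermitian with $X\ge\kappa I$, $\|Y\|\le1$ and $S\ge0$. Suppose that at most $r$ eigenvalues of $S$ lie in $[0,8/\kappa]$, where $r\ge1$. Put $w(s)=(X+sY+S)^{-1}u$ and $s_l=\kappa l/(2r)$. Then
\[
\|S^{1/2}w(i)\|^2\le C(\kappa,r)\sum_{l=0}^r\|S^{1/2}w(s_l)\|^2 .
\]
\end{lem}
\begin{proof}
Let $s\in\{i,s_0,\dots,s_r\}$. The Hermitian part of $Z(s)=X+sY+S$ is at least $\frac\kappa2I+S$, so
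\[
\|Z(s)^{-1}\|\le2/\kappa,\qquad\|S^{1/2}Z(s)^{-1}\|\le(2/\kappa)^{1/2}.
\]
Let $\Lambda$ be the spectral projector of $S$ for $[0,8/\kappa]$. Then $\|(I-\Lambda)v\|\le(\kappa/8)^{1/2}\|S^{1/2}v\|$ for all $v$. Define
\[
\widetilde Z(s)=Z(s)-sY(I-\Lambda)=X+S+sY\Lambda .
\]
Since $\|sY(I-\Lambda)Z(s)^{-1}\|\le1/2$, this matrix is invertible and $\|\widetilde Z(s)^{-1}\|\le4/\kappa$. The vector $\widetilde w(s)=\widetilde Z(s)^{-1}u$ satisfies $\widetilde w(s)-w(s)=sZ(s)^{-1}Y(I-\Lambda)\widetilde w(s)$, whence
\begin{equation}\label{compare}
\|S^{1/2}(\widetilde w(s)-w(s))\|\le\tfrac12\|S^{1/2}\widetilde w(s)\|.
\end{equation}
So it is enough to prove the lemma for $\widetilde w$.

The matrix $M=(X+S)^{-1}Y\Lambda$ has rank at most $r$ and norm at most $1/\kappa$. Put $\Delta(s)=\det(I+sM)$. Every minor of $I+sM$ has degree at most $r$ in $s$, so $\Delta(s)\widetilde w(s)$ is a vector polynomial of degree at most $r$. With $\ell_l$ the Lagrange polynomials of the nodes $s_0,\dots,s_r$, we get
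\[
\widetilde w(i)=\sum_{l=0}^r\ell_l(i)\,\frac{\Delta(s_l)}{\Delta(i)}\,\widetilde w(s_l).
\]
Here $|\Delta(s_l)|\le(3/2)^r$ and $|\Delta(i)|^{-1}=|\det(I-i\widetilde Z(i)^{-1}Y\Lambda)|\le(1+4/\kappa)^r$. Thus all the coefficients are bounded in terms of $\kappa$ and $r$.
\end{proof}

\begin{prop}\label{blockprop}
Let $B$ be as in \eqref{normal}, and let $S_0,\dots,S_J\ge0$ satisfy $S_j\ge4S_{j-1}$. Suppose that each $S_j$ is block diagonal, with a partition that may depend on $j$, and that each block has at most $r$ eigenvalues in $[0,8/\kappa]$. Then
\[
\sum_{j=0}^J\|S_j^{1/2}(B^*+S_j)^{-1}u\|^2\le C(\kappa,r)\|u\|^2 .
\]
\end{prop}
\begin{proof}
Write $B^*=X+iY$ with $X,Y$ real and diagonal. Fix $s\in[0,\kappa/2]$, and put $S_{-1}=0$ and $Z_j=X+sY+S_j\ge\frac\kappa2I$. With $V_j=S_j-S_{j-1}\ge\frac34S_j$ we have
\[
Z_{j-1}^{-1}-Z_j^{-1}=Z_j^{-1}\bigl(V_j+V_jZ_{j-1}^{-1}V_j\bigr)Z_j^{-1}\ge\tfrac34Z_j^{-1}S_jZ_j^{-1}.
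\]
Summing over $j$ gives
\begin{equation}\label{real}
\sum_{j=0}^J\|S_j^{1/2}(X+sY+S_j)^{-1}u\|^2\le\frac8{3\kappa}\|u\|^2 .
\end{equation}
Now apply Lemma~\ref{extrap} to each block of each $S_j$, add the results, and use \eqref{real} at $s_0,\dots,s_r$.
\end{proof}

\section{Tridiagonal case}\label{tri}
\subsection{Basic idea}
For a real symmetric tridiagonal $T$ and a set of indices $\mathcal I$, define the \emph{length}
\begin{equation}\label{length}
\nu(\mathcal I)=\sum_{k\in\mathcal I}\bigl((I+T^2)^{-1}\bigr)_{kk}.
\end{equation}
We write $\nu(x,y]$ for the length of $(x,y]$. Each index contributes at most $1$. Roughly, $\nu(\mathcal I)$ counts the eigenvalues of modulus $O(1)$, each weighted by the squared components of its eigenvector in $\mathcal I$.

We use this length with $T=2^jA$. If we cut $T$ into pieces of bounded length, then each piece has few small eigenvalues and Proposition~\ref{blockprop} applies. We shall see that resolvent columns decay exponentially in the same length. So if the pieces are long, and the cuts are well placed, the cuts affect only a small part of a given sequence $g$.

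\subsection{Decay of components}
\begin{lem}\label{decay}
Let $T$ be real symmetric tridiagonal, let $B$ be as in \eqref{normal}, and let $0\le x\le y\le n$. Suppose that $p,q\in\mathbb C^n$ satisfy
\begin{equation}\label{pq}
(Tq)_l=iB_lp_l,\qquad(Tp)_l=iB_lq_l\qquad\mbox{for } l>x+1 .
\end{equation}
Then, with $L=2+1440\kappa^{-4}$,
\begin{equation}\label{decayineq}
\|q\|_{>y}\le2\cdot2^{-\nu(x,y]/L}\,\|q\|_{>x}.
\end{equation}
\end{lem}
Note that $p$ does not appear in \eqref{decayineq}, although it may be much larger than $q$.

\begin{proof}
Put $m_l=(|p_l|^2+|q_l|^2)^{1/2}$ and $\beta_k^2=\sum_{l>k}m_l^2$. We may assume that $x<y$ and $\beta_y>0$. We claim that
\begin{equation}\label{claim}
\nu(x,y]\le1+360\kappa^{-4}\rho,\qquad\mbox{where }\ \rho=\|q\|_{>x}^2/\beta_y^2 .
\end{equation}
The claim shows that $\|q\|_{>y}\le\beta_y\le\frac12\|q\|_{>x}$ when $\nu(x,y]\ge L-1$. In general $(x,y]$ contains $\lfloor\nu(x,y]/L\rfloor$ consecutive intervals of length at least $L-1$, and applying this to each gives \eqref{decayineq}. We prove the claim in three steps. In what follows $x<k\le y$.

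\emph{Step 1: an identity.} Let $b_k=T_{k,k+1}$ and $W_k(f,g)=b_k(f_kg_{k+1}-f_{k+1}g_k)$. For any vectors $f,g,\phi$,
\[
W_k(f,g)=\sum_{l>k}\bigl(g_l(Tf)_l-f_l(Tg)_l\bigr),\qquad
\phi_kW_k(f,g)=f_kW_k(\phi,g)+g_kW_k(f,\phi).
\]
Take $f=\bar p$ and $g=q$. Since $T$ is real, \eqref{pq} gives $(T\bar p)_l=-i\bar B_l\bar q_l$ for $l>k$, and we obtain
\begin{equation}\label{ident}
\Omega_k\phi_k=\sum_{l>k}(B_l\bar p_kp_l+\bar B_lq_k\bar q_l)\phi_l+i\sum_{l>k}(\bar p_kq_l-q_k\bar p_l)(T\phi)_l ,
\end{equation}
where
\[
\Omega_k=\sum_{l>k}c_lm_l^2,\qquad c_l=\frac{B_l|p_l|^2+\bar B_l|q_l|^2}{m_l^2}.
\]
We set $c_l=B_l$ if $m_l=0$, and define $\Omega_x$ by the same sum. We have $|c_l|\le1$ and $\mathrm{Re}\,c_l\ge\kappa$, so $|\Omega_k|\ge\kappa\beta_k^2$ for $x\le k\le y$.

Let $\xi_l$ have modulus $m_l$ and the same argument as $p_l$ (any argument if $p_l=0$). Then $|\xi_l-p_l|\le|q_l|$ and $|c_l-B_l|m_l\le2|q_l|$. Define
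\[
\delta_k=\frac1{\beta_k\beta_{k-1}}\Bigl(\Omega_k\phi_k-\bar\xi_k\sum_{l>k}c_l\xi_l\phi_l\Bigr).
\]
By \eqref{ident}, $\delta=F\phi+F'T\phi$ for matrices $F,F'$ that do not depend on $\phi$. Their entries vanish for $l\le k$, and for $l>k$
\[
\tfrac13|F_{kl}|,\ |F'_{kl}|\ \le\ \frac{|q_k|m_l+m_k|q_l|}{\beta_k\beta_{k-1}} .
\]
Using $m_k^2/(\beta_k^2\beta_{k-1}^2)=\beta_k^{-2}-\beta_{k-1}^{-2}$, we find
\begin{equation}\label{frob}
\|F\|_F^2+\|F'\|_F^2\le20\sum_{x<k\le y}\frac{|q_k|^2\beta_k^2+m_k^2\|q\|_{>x}^2}{\beta_k^2\beta_{k-1}^2}\le40\rho .
\end{equation}

\emph{Step 2: $\delta$ controls $\phi$ up to a multiple of $\bar\xi$.} Put $\alpha_k=\Omega_k^{-1}\sum_{l>k}c_l\xi_l\phi_l$, also for $k=x$. From $\Omega_{k-1}=\Omega_k+c_km_k^2$ we get
\[
\beta_k\beta_{k-1}\delta_k=\Omega_k(\phi_k-\bar\xi_k\alpha_k)=\Omega_{k-1}(\phi_k-\bar\xi_k\alpha_{k-1}),\qquad
\Omega_{k-1}(\alpha_{k-1}-\alpha_k)=c_k\xi_k(\phi_k-\bar\xi_k\alpha_k).
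\]
Hence $|\phi_k-\bar\xi_k\alpha_{k-1}|\le|\delta_k|/\kappa$ and $|\alpha_{k-1}-\alpha_k|\le m_k|\delta_k|/(\kappa^2\beta_k\beta_{k-1})$. It follows that
\[
|\phi_k-\alpha_x\bar\xi_k|\le\frac{|\delta_k|}\kappa+\frac{\eta_k}{\kappa^2},\qquad
\eta_k=m_k\sum_{x<l<k}\frac{m_l|\delta_l|}{\beta_l\beta_{l-1}} .
\]
The vectors $z_l=(\beta_l^2e_l-m_l\sum_{t>l}m_te_t)/(\beta_l\beta_{l-1})$, $x<l\le y$, are orthonormal. So $\sum_l|\delta_l|z_l$ has norm $\|\delta\|$, and its $k$th entry is $(\beta_k/\beta_{k-1})|\delta_k|-\eta_k$. This gives the Hardy inequality $\|\eta\|\le2\|\delta\|$, and therefore
\begin{equation}\label{hardy}
\|\phi-\alpha_x\bar\xi\|_{(x,y]}\le3\kappa^{-2}\|\delta\| .
\end{equation}

\emph{Step 3: taking the trace.} Let $P$ be the orthogonal projector onto the vectors that are supported in $(x,y]$ and orthogonal to $\bar\xi$. By \eqref{hardy}, $\|P\phi\|\le3\kappa^{-2}\|F\phi+F'T\phi\|$ for all $\phi$. Let $\phi$ run through the columns of $(I+T^2)^{-1/2}$. The corresponding vectors $(\phi,T\phi)\in\mathbb C^{2n}$ are orthonormal, so \eqref{frob} gives
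\[
\tr\bigl(P(I+T^2)^{-1}\bigr)\le9\kappa^{-4}\cdot40\rho .
\]
The range of $P$ has codimension at most one among the vectors supported in $(x,y]$, and $(I+T^2)^{-1}\le I$. This proves \eqref{claim}.
\end{proof}

We apply the lemma to the columns of
\begin{equation}\label{Rdef}
R=\tfrac12\bigl((B+iT)^{-1}+(B-iT)^{-1}\bigr)=\bigl(I+(B^{-1}T)^2\bigr)^{-1}B^{-1}.
\end{equation}
This matrix satisfies $R^T=R$ and $\|R\|\le1/\kappa$. A \emph{cut} is an integer $x\in\{1,\dots,n-1\}$, thought of as lying between the indices $x$ and $x+1$. The distance between two cuts $x<y$ is $\nu(x,y]$. Let $P_x$ be the orthogonal projector onto $\spn\{\bar Re_x,\bar Re_{x+1}\}$. Then
\begin{equation}\label{vanish}
P_xg=0\quad\Longleftrightarrow\quad(Rg)_x=(Rg)_{x+1}=0 .
\end{equation}

\begin{lem}\label{overlap}
For cuts $x<y$ we have $\|P_xP_y\|\le5\,\theta^{\nu(x,y]}$, where $\theta=2^{-1/(2L)}$.
\end{lem}
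\begin{proof}
Let $e\in\spn\{e_x,e_{x+1}\}$ and $v^\pm=\frac12(B\pm iT)^{-1}e$. Then $q=v^++v^-=Re$ and $p=v^+-v^-$ satisfy the equations in \eqref{pq} for all $l\ne x,x+1$. By Lemma~\ref{decay}, every unit vector $v$ in the range of $P_x$ has $\|v\|_{>z}\le2\cdot2^{-\nu(x,z]/L}$ for $z\ge x$. Reversing the order of the indices shows that every unit vector $v'$ in the range of $P_y$ has $\|v'\|_{\le z}\le2\cdot2^{-\nu(z,y]/L}$ for $z\le y$. Choose $z\in[x,y]$ so that $\nu(x,z]$ and $\nu(z,y]$ are both at least $(\nu(x,y]-1)/2$. Then
\[
|v^*v'|\le\|v\|_{>z}+\|v'\|_{\le z}\le4\,\theta^{\nu(x,y]-1}\le5\,\theta^{\nu(x,y]} .
\]
\end{proof}

\subsection{Choosing the cuts}
Fix $A$ and $B$ as in \eqref{normal}, and fix $J$. For $0\le j\le J$ let $T_j=2^jA$, and let $\nu_j$, $R_j$ and $P_{j,x}$ be the objects defined above for $T=T_j$. Note that $\nu_{j+1}\le\nu_j$. A set of cuts divides $\{1,\dots,n\}$ into intervals, which we call its \emph{cells}.

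\begin{lem}\label{cuts}
There is an integer $N$, depending only on $\kappa$, with the following property. For every $g=(g_0,\dots,g_J)$ there are sets of cuts $\mathcal X_0\supseteq\dots\supseteq\mathcal X_J$ such that
\begin{enumerate}
\item[(a)] every cell $\mathcal I$ of $\mathcal X_j$ has $\nu_j(\mathcal I)\le9N$;
\item[(b)] $\sum_j\|\Pi_jg_j\|^2\le\frac14\|g\|^2$, where $\Pi_j$ is the orthogonal projector onto the sum of the ranges of $P_{j,x}$, $x\in\mathcal X_j$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\Gamma=1+10\theta/(1-\theta)$, and choose $N\ge8\Gamma$ with $\theta^N\le1/21$. We construct $N$ families of cuts that satisfy (a), and show that one of them satisfies (b).

Let $\mathcal P_{J+1}=\emptyset$. For $j=J,\dots,0$, let $\mathcal P_j\supseteq\mathcal P_{j+1}$ be a maximal set of cuts with mutual $\nu_j$-distances at least $1$. This is possible because $\nu_j\ge\nu_{j+1}$. Since each index has length at most $1$, maximality implies that every cell of $\mathcal P_j$ has $\nu_j$-length at most $3$.

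We now color some of these cuts with $N$ colors, by the procedure in \cite[Theorem 3.1]{Asi}. Insert the cuts one at a time, first those of $\mathcal P_J$, then the rest of $\mathcal P_{J-1}$, and so on. For each color, maintain two properties of the cuts inserted so far, listed from left to right:
\begin{enumerate}
\item[(i)] any $N$ or fewer consecutive cuts include at most one of that color;
\item[(ii)] any $3N-2$ consecutive cuts include at least one of that color.
\end{enumerate}
Inserting an uncolored cut preserves (i). Suppose that some $3N-2$ consecutive cuts now miss a color. By (i), one of the middle $N$ is uncolored. We give it the missing color, which preserves (i), and repeat until (ii) holds. A color, once given, never changes.

Let $\mathcal X_j^c$ be the set of cuts of color $c$ at the moment when $\mathcal P_j$ has been processed. These sets decrease with $j$, and for fixed $j$ they are disjoint subsets of $\mathcal P_j$. By (ii), each cell of $\mathcal X_j^c$ has $\nu_j$-length at most $3(3N-2)$, which gives (a). By (i), its cuts have mutual $\nu_j$-distances at least $N$.

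For a set of cuts $\mathcal X$, let $V$ be the matrix whose block columns are orthonormal bases of the ranges of $P_{j,x}$, $x\in\mathcal X$. Then $VV^*=\sum_{x\in\mathcal X}P_{j,x}$. The matrix $V^*V$ has identity diagonal blocks, and Lemma~\ref{overlap} bounds its other blocks. For $\mathcal X=\mathcal P_j$ we get $\|V^*V\|\le1+10\sum_{l\ge1}\theta^l=\Gamma$. For $\mathcal X=\mathcal X_j^c$ we get $\|V^*V-I\|\le10\sum_{l\ge1}\theta^{Nl}\le1/2$, so the orthogonal projector $\Pi_j^c$ onto the range of $V$ is at most $2VV^*$. Therefore
\[
\sum_{c=1}^N\Pi_j^c\le2\sum_{x\in\mathcal P_j}P_{j,x}\le2\Gamma I .
\]
The average of $\sum_j\|\Pi_j^cg_j\|^2$ over $c$ is thus at most $(2\Gamma/N)\|g\|^2\le\frac14\|g\|^2$, and some color satisfies (b).
\end{proof}

\subsection{The main result}
\begin{thm}\label{main}
Let $0\le\omega<\mu\le\pi/2$. Let $A$ be a nonsingular Hermitian tridiagonal matrix, and let $D$ be a nonsingular diagonal matrix with $|\arg D_{kk}|\le\omega$ for all $k$. Then every bounded analytic function $f$ on $\Sigma_\mu$ satisfies
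\[
\bigl\||D|^{-1/2}f(DA)|D|^{1/2}\bigr\|\le C(\omega,\mu)\sup_{\Sigma_\mu}|f| .
\]
In particular, $\|\sign(DA)\|\le C(\omega)\,(\|D\|\,\|D^{-1}\|)^{1/2}$.
\end{thm}
\begin{proof}
By Section~\ref{prelim} it suffices to prove \eqref{synth} with a constant depending only on $\kappa$. Fix $A$, $B$ as in \eqref{normal} and fix $J$. By \eqref{Rdef}, $B^{-1}T_jR_j=\psi(2^jH)B^{-1}$. Since $B$ is unitary, we must bound the norm $K$ of the linear map
\[
\mathcal S g=\sum_{j=0}^JB^{-1}T_jR_jg_j .
\]
This norm is finite. Given $g$, take the cuts of Lemma~\ref{cuts} and split $g=g'+g''$, where $g_j''=\Pi_jg_j$. Then $\|g'\|\le\|g\|$ and $\|\mathcal Sg''\|\le\frac12K\|g\|$. We shall show that
\begin{equation}\label{good}
\|\mathcal Sg'\|\le C(\kappa)\|g'\| .
\end{equation}
Taking the supremum over $g$ then gives $K\le C(\kappa)+K/2$, which proves the theorem.

Let $\chi_j$ be the diagonal matrix with zeros in positions $x$ and $x+1$ for all $x\in\mathcal X_j$, and ones elsewhere. Put $G_j=\chi_jT_j$ and $S_j=G_j^*G_j$. We check the hypotheses of Proposition~\ref{blockprop}. Since the sets of cuts decrease, $\chi_j\ge\chi_{j-1}$, and so $S_j\ge4S_{j-1}$. No row of $G_j$ has nonzero entries in two cells of $\mathcal X_j$, so $S_j$ is block diagonal with one block for each cell.

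Suppose that the block of a cell $\mathcal I$ has $r'$ eigenvalues in $[0,8/\kappa]$. In the span of their eigenvectors, consider the vectors $w$ that vanish at the first two and the last two indices of $\mathcal I$, and extend them by zero. They form a space of dimension at least $r'-4$. For such $w$ we have $T_jw=G_jw$, and hence $\|T_jw\|^2\le(8/\kappa)\|w\|^2$. By the Cauchy--Schwarz inequality,
\[
w^*(I+T_j^2)^{-1}w\ge(1+8/\kappa)^{-1}\|w\|^2 .
\]
Summing over an orthonormal basis of this space gives
\[
r'\le4+(1+8/\kappa)\nu_j(\mathcal I)\le4+9N(1+8/\kappa).
\]
So Proposition~\ref{blockprop} applies, with $r$ depending only on $\kappa$.

Put $h_j=R_jg_j'$ and $a_j=B^{-1}T_jh_j$, so that $\mathcal Sg'=\sum_ja_j$. By \eqref{vanish} we have $\chi_jh_j=h_j$. Thus $Ba_j=G_j^*h_j$, and
\[
(B+S_j)a_j=G_j^*v_j,\qquad\mbox{where }\ v_j=h_j+G_ja_j .
\]
By \eqref{Rdef}, $T_ja_j=g_j'-Bh_j$, so $\|v_j\|\le(3/\kappa)\|g_j'\|$. For any vector $u$, Proposition~\ref{blockprop} now gives
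\[
|u^*\mathcal Sg'|=\Bigl|\sum_j\bigl(G_j(B^*+S_j)^{-1}u\bigr)^*v_j\Bigr|\le C(\kappa)\|u\|\,\|g'\| .
\]
This is \eqref{good}.
\end{proof}

We add three remarks.
\begin{itemize}
\item The weight $|D|^{1/2}$ is the one in which $DA$ is Hermitian when $D$ is positive. In this weighted norm the moduli of the entries of $D$ are unrestricted.
\item The origin is not special, because the theorem applies to $D(A-\sigma I)$ for every real $\sigma$ that is not an eigenvalue. The shift may lie inside an arbitrarily tight cluster, such as those of glued Wilkinson matrices.
\item The constant produced by the proof is very large. The theorem establishes uniformity, and does not provide a numerically useful constant.
\end{itemize}

\subsection{Perturbation of invariant subspaces}
For a matrix $M$ with no eigenvalue on the imaginary axis, $P_+(M)=(I+\sign M)/2$ is the spectral projector for the right half-plane.

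\begin{cor}\label{proj}
Let $A$ be nonsingular, Hermitian and tridiagonal. Let $\widehat A=(I+E_1)A(I+E_2)$, where $E_1,E_2$ are complex diagonal matrices of norm at most $\epsilon\le1/4$. Then, with an absolute constant $C$,
\[
\|P_+(\widehat A)-P_+(A)\|\le C\epsilon .
\]
\end{cor}
\begin{proof}
For $\epsilon>0$ and $|z|\le1/4$ put $D_k(z)=I+zE_k/\epsilon$. Then $D_1AD_2=D_2^{-1}(D_2D_1A)D_2$. The entries of $D_2D_1$ have arguments less than $\pi/4$ in modulus, and those of $D_1$ and $D_2$ have moduli in $[3/4,5/4]$. By Theorem~\ref{main}, the analytic function $z\mapsto P_+(D_1(z)AD_2(z))$ is bounded by an absolute constant on this disk. Apply the Schwarz lemma at $z=\epsilon$.
\end{proof}

When $E_2=E_1^*$, this is a $\sin\Theta$ bound in the spectral norm for the positive invariant subspace, involving neither a gap nor the order. The corollary also covers polar factors. If $G$ is nonsingular and bidiagonal with unitary polar factor $U$, then $\bigl[\begin{smallmatrix}0&G\\G^*&0\end{smallmatrix}\bigr]$ is tridiagonal after a symmetric permutation, and its sign is $\bigl[\begin{smallmatrix}0&U\\U^*&0\end{smallmatrix}\bigr]$. Hence the unitary polar factor of $(I+E_1)G(I+E_2)$ is within $2C\epsilon$ of $U$. For diagonal scalings of bidiagonal matrices, this is a spectral norm counterpart of the bound in \cite{Li}.

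\subsection{Square roots and Cauchy integrals}
A three-point discretization of $-a(x)\frac d{dx}\,b(x)\frac d{dx}$ with complex coefficients leads to a matrix $D_1G^*D_2G$, where $G$ is bidiagonal. Kato's square root estimate holds for all such matrices with sectorial coefficients, with no condition on the mesh or on the moduli of the coefficients.

\begin{cor}\label{kato}
Let $G$ be nonsingular and bidiagonal, let $D_1,D_2$ satisfy the conditions on $D$ in \eqref{setting}, and let $M=D_1G^*D_2G$. Then the principal square root of $M$ satisfies, for all $u$,
\[
C(\omega)^{-1}\bigl\||D_2|^{1/2}Gu\bigr\|\le\bigl\||D_1|^{-1/2}M^{1/2}u\bigr\|\le C(\omega)\bigl\||D_2|^{1/2}Gu\bigr\| .
\]
\end{cor}
\begin{proof}
We use the first order reduction of \cite{AMN}. Let $A=\bigl[\begin{smallmatrix}0&G^*\\G&0\end{smallmatrix}\bigr]$ and $D=\diag(D_1,D_2)$. Then $(DA)^2$ is block diagonal with leading block $M$, and its principal square root is $\sign(DA)DA$. So $\sign(DA)$ maps $(0,D_2Gu)$ to $(M^{1/2}u,0)$. As it is its own inverse, both inequalities follow from Theorem~\ref{main}.
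\end{proof}

Finally we explain how the classical theorem is recovered. Our proof of \eqref{square} does not require $A$ to be nonsingular, and its constant depends only on $\omega$. Moreover
\[
\psi(tH)=\tfrac i2\bigl((B+itA)^{-1}-(B-itA)^{-1}\bigr)B,
\]
and both inverses have norm at most $1/\kappa$. They converge strongly when a bounded Hermitian tridiagonal operator $A$ on $\ell^2(\mathbb Z)$ is approximated by its finite sections. By Fatou's lemma, \eqref{square} holds for every such operator, with $B$ as in \eqref{normal}.

Now let $z(x)$ be a curve parametrized by arc length with $|\arg z'(x)|\le\omega$, and let $B$ be multiplication by $z'$ on $L^2(\mathbb R)$. The operator $A_hu(x)=(u(x+h)-u(x-h))/(2ih)$ is Hermitian tridiagonal on each lattice $x+h\mathbb Z$, so \eqref{square} holds for $B^{-1}A_h$. As $h\to0$, $A_hu\to-iu'$ for $u$ in the Sobolev space $H^1$, so the inverses again converge strongly. We obtain \eqref{square} for $-i\,d/dz$ on the curve. This is the square function form of the Coifman--McIntosh--Meyer theorem; see \cite{AKM}.

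\appendix
\section{Wider bands}
We have not proved Theorem~\ref{main} for block tridiagonal $A$, and we do not know whether it holds for any bandwidth greater than one. Here we show that the constant would have to grow exponentially with the bandwidth. In particular, no constant works for all Hermitian matrices.

\begin{prop}
Let $0<\omega<\pi/2$ and $d\ge1$. Suppose that $\|\sign(DA)\|\le K$ for all nonsingular real symmetric $A$ with $A_{kl}=0$ for $|k-l|>2d+1$, and all diagonal unitary $D$ with $|\arg D_{kk}|\le\omega$. Then $K\ge e^{(4d+1)\omega}$.
\end{prop}
\begin{proof}
Let $A$ be such a matrix and let $W$ be diagonal with entries $\pm1$. The function $F(s)=\sign(e^{sW/2}Ae^{sW/2})$ is analytic on the strip $|\mathrm{Im}\,s|\le\omega$ and has norm $1$ for real $s$. Its norm is at most $K$ on the strip, because $F(\sigma+iy)$ is unitarily similar to $\sign(e^{iyW}e^{\sigma W/2}Ae^{\sigma W/2})$. By the three lines theorem, $\|F(iy)\|\le K^{y/\omega}$ for $0\le y\le\omega$. Since $F^2=I$, the Hermitian matrices $F(0)$ and $F'(0)$ anticommute. So $iF(0)F'(0)$ is Hermitian with spectrum symmetric about $0$, and $\|F(iy)\|=1+y\|F'(0)\|+O(y^2)$. Thus
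\begin{equation}\label{logK}
\log K\ge\omega\|F'(0)\| .
\end{equation}
If $Au=\lambda u$ and $Au'=-\lambda'u'$ with $\lambda,\lambda'>0$, the divided difference formula gives
\begin{equation}\label{entries}
u^*F'(0)u'=\frac{\lambda-\lambda'}{\lambda+\lambda'}\,u^*Wu' .
\end{equation}

For small $\delta>0$ and $1\le m\le d$, put $r_m=1-\delta^{2m}$ and $r_m'=1-\delta^{2m-1}$. Let
\[
p(z)=\prod_m(z-r_m),\qquad\Phi(z)=\prod_m\frac{z-r_m}{1-r_mz},
\]
and define $\widetilde p$ and $\widetilde\Phi$ in the same way from the $r_m'$. For $1\le k\le n$, let $v_k,\widetilde v_k\in\mathbb R^{n+d+1}$ be the coefficient vectors of $z^kp$ and $z^k\widetilde p$. For $t>0$ take
\[
A=\begin{bmatrix}I+\sum_kt^{2k}v_kv_k^T&0\\0&-I-\sum_kt^{2k+1}\widetilde v_k\widetilde v_k^T\end{bmatrix},\qquad
W=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
\]
Interleave the two halves and rotate each pair of coordinates by $\pi/4$. Then $W$ becomes diagonal and $A$ has bandwidth at most $2d+1$, so \eqref{logK} applies.

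Let $t\to\infty$. The leading block has eigenvalues of exact orders $t^{2k}$, $1\le k\le n$. Up to sign, their eigenvectors tend to the Gram--Schmidt vectors $u_k$ of the sequence $v_n,v_{n-1},\dots,v_1$. The trailing block likewise has negative eigenvalues of orders $t^{2l+1}$, with limiting eigenvectors $\widetilde u_l$. The corresponding entries \eqref{entries} tend to $u_k^T\widetilde u_l$ for $k>l$, and to $-u_k^T\widetilde u_l$ for $k\le l$.

Next let $n\to\infty$ with $k,l$ fixed. In the Hardy space $H^2$, the closed span of $z^kp,z^{k+1}p,\dots$ is $z^k\Phi H^2$. Hence $u_k\to z^k\Phi$, and similarly $\widetilde u_l\to z^l\widetilde\Phi$. So $u_k^T\widetilde u_l$ tends to the Fourier coefficient $\widehat\gamma(l-k)$ of $\gamma=\Phi/\widetilde\Phi$. The limits of \eqref{entries} thus form the Toeplitz matrix with symbol $2\gamma_--\gamma$, where $\gamma_-$ is the sum of the principal parts of $\gamma$ at the poles $r_m'$. By \eqref{logK}, all its finite sections have norm at most $\omega^{-1}\log K$. Therefore
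\[
\log K\ge\omega\,|2\gamma_-(1)-\gamma(1)| .
\]
Here $\gamma(1)=1$, and the pole $r_m'$ contributes to $\gamma_-(1)$ the amount
\[
(1+r_m')\,\frac{r_m'-r_m}{1-r_mr_m'}\ \prod_{k\ne m}\frac{(r_m'-r_k)(1-r_k'r_m')}{(1-r_kr_m')(r_m'-r_k')} .
\]
As $\delta\to0$, the three factors tend to $2$, $-1$ and $1$. Hence $\gamma_-(1)\to-2d$, and $\log K\ge(4d+1)\omega$.
\end{proof}

\end{document}
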